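# Global Superlinear Rates of a Partitioned PSB Method for Arbitrary Element Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao and Yao showed that a partitioned PSB method converges globally and superlinearly on uniformly convex partially separable problems with Lipschitz element Hessians. Under the same conditions, we give a restarted partitioned PSB method with an explicit global rate. The rate is expressed through a sequence $\rho_k$ that depends only on the way the elements overlap. For quadratic problems whose blocks of variables may have arbitrarily large dimension, the same sequence bounds the error of every deterministic first-order method from below. On this class the full step method is optimal up to a constant power of $\rho_k$, provided that each element involves boundedly many blocks. With the convexity constant, the smoothness constants and the element dimensions fixed, we obtain superlinear rates independent of the problem size for dense pairwise interactions and for patterns without long paths. The full step method has no such rate on tridiagonal problems.

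**Keywords:** partially separable optimization, partitioned PSB method, global convergence, explicit superlinear rate, lower complexity bounds

**MSC:** 65K05, 90C06, 90C53, 90C60

## 1. Introduction

This paper concerns the partially separable problem

$$\min f(x)=\sum_{i=1}^m f_i(x^{(i)}),\qquad x\in\mathbb R^n, \tag{1.1}$$

in which every element $f_i$ is twice continuously differentiable. The variables are divided into $b$ blocks $x_{[1]},\dots,x_{[b]}$, which may be single variables. The vector $x^{(i)}=U_ix\in\mathbb R^{n_i}$ consists of the blocks indexed by a nonempty set $S_i$, and we call $(S_1,\dots,S_m)$ the *pattern*. We write $g$ and $G$ for the gradient and Hessian of $f$, and $G_i(x)=\nabla^2f_i(x^{(i)})$.

Partitioned quasi-Newton methods, due to Griewank and Toint [2, 3], keep one small Hessian approximation for each element. Toint [4] and Griewank [5] proved global convergence of the partitioned BFGS method for convex elements. The PSB update [6] needs no convexity of the elements, but its matrices can be indefinite or singular. Cao and Yao [1] combined it with the projected direction of [7]. Their main theorem gives global and superlinear convergence when $f$ is uniformly convex and the $G_i$ are Lipschitz continuous. It gives no rate, and so it does not address their observation that iteration counts hardly change with the size of the problem.

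Explicit rates are now known for several other methods. Rodomanov and Nesterov [8] obtained local rates for the convex Broyden class. Jin, Jiang and Mokhtari [9] proved a global bound $(C/k)^k$ on the objective error of BFGS. Jiang and Mokhtari [10] proved a global bound $(C/k)^{k/2}$ on the squared distance for a method that can preserve sparsity. In these global bounds $C$ generally grows with $n$.

Other methods use more than secant information. Mokhtari and Patitucci [11] use finite-difference probes and reach an objective error of order $(C\chi/k)^{2k}$, where $\chi$ is a number of column groups that equals $n$ for a dense Hessian. Kumada, Marumo and Takeda [12] use Hessian-vector products and reach $\exp(-\Omega(k^2/n))$. In Hilbert space, superlinear convergence of secant methods is tied to compactness of the initial matrix error [13]. In (1.1) each element contributes its own error, so a rate independent of $m$ has to come from the pattern.

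We measure the effect of the pattern as follows. Let $r=\max_i|S_i|$, and let $d_j\ge1$ be the number of sets $S_i$ that contain $j$. Define $H\in\mathbb R^{m\times b}$ by $H_{ij}=(rd_j)^{-1/2}$ for $j\in S_i$ and $H_{ij}=0$ otherwise, and put

$$P=HH^T,\qquad R=\sum_{p\ge1}2^{-p}P^p=H(2I-H^TH)^{-1}H^T. \tag{1.2}$$

The matrix $P$ is symmetric and nonnegative, with row sums $|S_i|/r\le1$. It describes a random walk between overlapping elements, and $H$, $P$, $R$ all have spectral norm at most one. We call nonnegative diagonal matrices $Z_1,\dots,Z_k$ *admissible* if $\sum_tZ_t^2\preceq I$, and we set

$$\rho_k=\max\big\{\|RZ_kR\cdots RZ_1R\|^{1/k}:\ Z_1,\dots,Z_k\text{ admissible}\big\}. \tag{1.3}$$

With $\bar n=\max_in_i$ and $\hat n=\sum_in_i$, our results are the following.

1. Under the conditions of [1], a restarted partitioned PSB method satisfies
$$\|x_{k_0+t}-x^*\|\le\Big(C\min\big\{\hat n/t,\ \sqrt{\bar n}\,\rho_t^{\,a}\big\}\Big)^t\qquad(t\ge1)$$
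from any initial point and matrices (Theorem 3.1). Here $C$ and $a>0$ depend only on $r$ and on the constants in Assumption 2.1, and $k_0$ is logarithmic in the initial objective error.

2. Consider well-conditioned quadratics with a given pattern, blocks of unrestricted dimension, and element Hessians known to within a small $\delta$ in the Frobenius norm. Every deterministic first-order method has worst-case relative error at least $\frac12(\delta\rho_k)^k$. The full step PSB method has relative error at most $400(72\delta\rho_k^a)^k$, where $a>0$ depends only on $r$ (Theorem 4.1).

3. For connected patterns with $r$ and all $d_j$ bounded, $\rho_k$ has the order $\min\{1,\sqrt{m/k}\}$. For the pattern of all pairs, it has the order $(\ln k)^{-1/2}$ when $2\le k\le b$. Over a subgraph-closed class of graphs, it tends to zero uniformly exactly when the class omits some path (Propositions 4.1–4.3).

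Several of our tools are borrowed. The Frobenius norm estimate is the bounded deterioration argument of [14]. Initial matrices that overestimate the Hessian and trace potentials appear in [8, 15], and [15] also uses restarts. Expanding the inverse of a sparse matrix in polynomials is the idea behind the decay bounds of [16]. The lower bounds adapt the resisting oracle of [17] and the chain function of [18].

Section 2 studies the full step method and proves a local rate. Section 3 presents the restarted method and the global theorem. Section 4 contains the lower bound and the estimates of $\rho_k$, and Section 5 closes with some remarks.

## 2. The Partitioned PSB Iteration and Its Local Rate

Let $D=\sum_iU_i^TU_i$. This is a diagonal matrix with $D\succeq I$, and

$$\|x\|_D^2=x^TDx=\sum_i\|x^{(i)}\|^2 .$$

The Frobenius and nuclear norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_*$. Given symmetric matrices $B_k^{(i)}$, the *full step method* forms $B_k=\sum_iU_i^TB_k^{(i)}U_i$ and sets

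$$B_ks_k=-g(x_k),\qquad x_{k+1}=x_k+s_k. \tag{2.1}$$

With the residuals $v_k^{(i)}=\nabla f_i(x_{k+1}^{(i)})-\nabla f_i(x_k^{(i)})-B_k^{(i)}s_k^{(i)}$, the update is

$$B_{k+1}^{(i)}=B_k^{(i)}+\frac{v_k^{(i)}s_k^{(i)T}+s_k^{(i)}v_k^{(i)T}}{\|s_k^{(i)}\|^2}-\frac{v_k^{(i)T}s_k^{(i)}}{\|s_k^{(i)}\|^4}\,s_k^{(i)}s_k^{(i)T}. \tag{2.2}$$

Here and below, a quotient whose denominator contains a zero step is read as zero. Note that $v_k^{(i)}=(A_k^{(i)}-B_k^{(i)})s_k^{(i)}$ with $A_k^{(i)}=\int_0^1G_i(x_k+ts_k)\,dt$, and that (2.1) gives

$$g(x_{k+1})=\sum_iU_i^Tv_k^{(i)}. \tag{2.3}$$

The first lemma concerns a single element, so we drop the superscript.

**Lemma 2.1.** *Let $A,B_0,A_0,\dots,A_{l-1}$ be symmetric matrices and $s_0,\dots,s_l$ arbitrary vectors. For $k<l$, define $B_{k+1}$ by (2.2) with $v_k=(A_k-B_k)s_k$. Put $E_k=B_k-A$ and $\eta=\sum_{k<l}\|A_k-A\|$. Then:*

*(a) $\|E_l\|\le\|E_0\|+2\eta$. If $E_0\succeq-cI$ with $c\ge0$, then $E_l\succeq-(c+2\eta)I$.*

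*(b) $\big(\sum_{k<l}\|v_k\|^2/\|s_k\|^2\big)^{1/2}\le\|E_0\|_F+3\eta$.*

*(c) $\sum_{k<l}|s_{k+1}^Tv_k|/(\|s_k\|\|s_{k+1}\|)\le2\|E_0\|_*+5\eta$.*

*Proof.* Let $u_k=s_k/\|s_k\|$, $Q_k=I-u_ku_k^T$ and $X_k=A_k-A$. The update reads $B_{k+1}-A_k=Q_k(B_k-A_k)Q_k$. Hence

$$E_{k+1}=Q_kE_kQ_k+F_k,\qquad F_k=u_ku_k^TX_k+Q_kX_ku_ku_k^T .$$

The two terms of $F_k$ have rank at most one and are orthogonal in the Frobenius inner product. Thus $\|F_k\|_*\le2\|X_k\|$ and $\|F_k\|_F^2\le2\|X_k\|^2$, and (a) follows by induction.

Since $Q_kF_kQ_k=0$, we have

$$\|E_{k+1}\|_F^2=\|Q_kE_kQ_k\|_F^2+\|F_k\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2+2\|X_k\|^2 .$$

Summing gives $\sum_{k<l}\|E_ku_k\|^2\le\|E_0\|_F^2+2\eta^2$. As $v_k/\|s_k\|=(X_k-E_k)u_k$, Minkowski's inequality yields (b).

For (c), write $|E|=(E^2)^{1/2}$ and define

$$W_0=|E_0|,\qquad W_{k+1}=Q_kW_kQ_k+|F_k| .$$

By induction $-W_k\preceq E_k\preceq W_k$. By polarization and scaling, this implies $|y^TE_kz|\le\|y\|_{W_k}\|z\|_{W_k}$ for all $y,z$.

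Put $\tau_k=u_k^TW_ku_k$. Then $\operatorname{tr}W_{k+1}=\operatorname{tr}W_k-\tau_k+\|F_k\|_*$ and $\tau_l\le\operatorname{tr}W_l$, so

$$\sum_{k\le l}\tau_k\le\|E_0\|_*+2\eta .$$

Moreover,

$$\|u_{k+1}\|_{W_k}\le\|Q_ku_{k+1}\|_{W_k}+\|u_k\|_{W_k}\le\sqrt{\tau_{k+1}}+\sqrt{\tau_k}.$$

The $k$th term in (c) is therefore at most $\tau_k+\sqrt{\tau_k\tau_{k+1}}+\|X_k\|$, and summing proves (c). $\square$

Part (b) gives every element its own bound on the residuals. Adding these bounds over $i$ would introduce a factor that grows with $m$. The next lemma uses them separately.

**Lemma 2.2.** *Let $k\ge1$. Suppose that for $1\le t\le k$ and all $i$,*

$$B_t\succeq\nu D,\qquad\|B_t^{(i)}\|\le\Lambda,\qquad B_ts_t=-\sum_iU_i^Tv_{t-1}^{(i)},$$

*where $\nu>0$. Suppose also that $v_t^{(i)}=0$ whenever $s_t^{(i)}=0$, and that $\sum_{t<k}\|v_t^{(i)}\|^2/\|s_t^{(i)}\|^2\le\psi^2$ for every $i$. Then, with $\kappa=\Lambda/\nu$,*

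$$\|s_k\|_D\le\Big(\frac{9\psi}{\nu}\rho_k^{\,a}\Big)^k\|s_0\|_D,\qquad a=a(\kappa,r):=\frac1{2+2\kappa\ln(4r)} . \tag{2.4}$$

*Proof.* We may assume $\psi>0$. Let $U$ be the matrix obtained by stacking $U_1,\dots,U_m$. Then $\|Ux\|=\|x\|_D$, and $\Pi=UD^{-1}U^T$ is the orthogonal projector onto the range of $U$. Define the block diagonal matrices

$$C_t=\operatorname{diag}_i\big(I-B_t^{(i)}/\Lambda\big),\qquad V_t=\operatorname{diag}_i\big(v_{t-1}^{(i)}s_{t-1}^{(i)T}/\|s_{t-1}^{(i)}\|^2\big).$$

Then $Us_t=-UB_t^{-1}U^TV_t\,Us_{t-1}$. The spectrum of $D^{-1/2}B_tD^{-1/2}$ lies in $[\nu,\Lambda]$, so the Neumann series gives

$$UB_t^{-1}U^T=\frac1\Lambda\sum_{p\ge0}(\Pi C_t)^p\Pi,\qquad\|(\Pi C_t)^p\Pi\|\le e^{-p/\kappa}.$$

Consequently $Us_k=(-\Lambda)^{-k}\sum_{\mathbf p}T_{\mathbf p}Us_0$, where $\mathbf p=(p_1,\dots,p_k)$ ranges over the nonnegative integer vectors and

$$T_{\mathbf p}=(\Pi C_k)^{p_k}\Pi V_k\cdots(\Pi C_1)^{p_1}\Pi V_1\Pi .$$

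We estimate $T_{\mathbf p}$ in two ways. With $|\mathbf p|=\sum_tp_t$, multiplying the norms of the factors gives

$$\|T_{\mathbf p}\|\le\psi^ke^{-|\mathbf p|/\kappa}. \tag{2.5}$$

For the second estimate, let $[T]$ denote the $m\times m$ matrix of spectral norms of the blocks of $T$. Then $\|T\|\le\|[T]\|$, and $[TT']\le[T][T']$ entrywise. The $(i,i')$ block of $\Pi$ has norm at most $\sum_{j\in S_i\cap S_{i'}}1/d_j$. Thus

$$[\Pi]\le rP,\qquad[C_t]\le2I,\qquad[V_t]=\psi Z_t,$$

where $Z_1,\dots,Z_k$ are admissible. Also $P^{p+1}\le2^{p+1}R$ entrywise, by (1.2). The spectral norm is monotone on nonnegative matrices, so

$$\|T_{\mathbf p}\|\le\psi^k(4r)^{|\mathbf p|}(2r)^{k+1}\rho_k^k. \tag{2.6}$$

Raise (2.5) to the power $1-a$, raise (2.6) to the power $a$, and multiply. The choice of $a$ gives $-(1-a)/\kappa+a\ln(4r)=-1/(2\kappa)$ and $(2r)^a\le e^{1/2}$. Hence

$$\|T_{\mathbf p}\|\le(e\psi\rho_k^a)^k\,e^{-|\mathbf p|/(2\kappa)}.$$

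Since $\sum_{p\ge0}e^{-p/(2\kappa)}\le1+2\kappa\le3\kappa$, summing over $\mathbf p$ proves (2.4). $\square$

We now state the conditions on $f$.

**Assumption 2.1.** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex. There are constants $\mu>0$, $M$ and $L\ge0$ such that, for all $x,y\in\Omega$ and all $i$,

$$G(x)\succeq\mu D,\qquad\|G_i(x)\|\le M,\qquad\|G_i(x)-G_i(y)\|\le L\|x-y\|_D .$$

These are the hypotheses of [1] in a different scaling. Convexity of $\Omega$ is implicit there, and $M$ exists because $\Omega$ is compact. The elements need not be convex. If they do satisfy $\mu I\preceq G_i\preceq MI$ and have $L$-Lipschitz Hessians, the assumption holds with these constants for every pattern.

Clearly $\mu\le M$. Let $x^*$ be the minimizer and put $\Delta(x)=\big(2(f(x)-f(x^*))/\mu\big)^{1/2}$. The standard inequalities for uniformly convex functions give

$$\|x-x^*\|_D\le\Delta(x)\le\frac1\mu\|g(x)\|_{D^{-1}}\le\frac M\mu\|x-x^*\|_D\qquad(x\in\Omega). \tag{2.7}$$

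We shall use the Armijo condition

$$f(x+s)\le f(x)+\tfrac14g(x)^Ts. \tag{2.8}$$

**Lemma 2.3.** *Let Assumption 2.1 hold, and let $x\in\Omega$, $0\prec B\preceq\Lambda D$ and $s=-B^{-1}g(x)$.*

*(a) If $G(y)\preceq\frac32B$ for all $y\in\Omega$, then (2.8) holds.*

*(b) If (2.8) holds, then $\Delta(x+s)\le\big(1-\frac{\mu}{4\Lambda}\big)\Delta(x)$, and $\|G_i(x+ts)-G_i(x^*)\|\le L\Delta(x)$ for $0\le t\le1$.*

*Proof.* We may assume $s\ne0$. Let $t$ be the largest number in $(0,1]$ such that $f\le f(x)$ on the segment $[x,x+ts]$. Under the hypothesis of (a), Taylor's formula gives

$$f(x+ts)\le f(x)-t\big(1-\tfrac34t\big)s^TBs<f(x).$$

By continuity $t=1$, which proves (a).

For (b), (2.7) gives $-g(x)^Ts\ge\|g(x)\|_{D^{-1}}^2/\Lambda\ge\mu^2\Delta(x)^2/\Lambda$. Hence $\Delta(x+s)^2\le(1-\frac\mu{2\Lambda})\Delta(x)^2$, which implies the first claim. The second follows from (2.7), since $f\le f(x)$ on $[x,x+s]$ by convexity. $\square$

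The local theorem needs the initial matrices to be accurate from one side only.

**Theorem 2.1.** *Let Assumption 2.1 hold. Put $E_0^{(i)}=B_0^{(i)}-G_i(x^*)$, and let $\Lambda\ge2M+\max_i\|E_0^{(i)}\|$. Suppose that*

$$E_0^{(i)}\succeq-\frac\mu8I\ \text{ for all }i,\qquad L\Delta(x_0)\le\frac{\mu^2}{64\Lambda}.$$

*Then the full step method is well defined, and every iteration satisfies $B_k\succeq\frac\mu2D$, $\|B_k^{(i)}\|\le\Lambda$ and (2.8). Moreover, for $k\ge1$,*

$$\|x_k-x^*\|_D\le\frac{\Lambda^2}{\mu^2}\Big(\frac{18\psi}\mu\rho_k^{\,a}\Big)^k\|x_0-x^*\|_D, \tag{2.9}$$

*where $\psi=\max_i\|E_0^{(i)}\|_F+12\Lambda L\Delta(x_0)/\mu$ and $a=a(2\Lambda/\mu,r)$.*

*Proof.* Suppose that the three properties hold at iterations $0,\dots,k-1$. By Lemma 2.3(b), for each $i$,

$$\sum_{t<k}\|A_t^{(i)}-G_i(x^*)\|\le L\sum_{t<k}\Delta(x_t)\le\frac{4\Lambda L\Delta(x_0)}\mu\le\frac\mu{16}. \tag{2.10}$$

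Lemma 2.1(a) with $A=G_i(x^*)$ gives $\|B_k^{(i)}\|\le\Lambda$ and $B_k^{(i)}\succeq G_i(x^*)-\frac\mu4I$. Hence $B_k\succeq\frac34\mu D$. Since $L\Delta(x_0)\le\mu/8$, every $y\in\Omega$ satisfies

$$G(y)\preceq G(x^*)+\tfrac\mu8D\preceq B_k+\tfrac38\mu D\preceq\tfrac32B_k .$$

Lemma 2.3(a) now gives (2.8) at iteration $k$, which completes the induction.

By (2.3), (2.10) and Lemma 2.1(b), Lemma 2.2 applies with $\nu=\mu/2$ and the stated $\psi$. Finally, (2.7) gives

$$\|x_k-x^*\|_D\le\frac\Lambda\mu\|s_k\|_D,\qquad\|s_0\|_D\le\frac{2M}\mu\|x_0-x^*\|_D\le\frac\Lambda\mu\|x_0-x^*\|_D,$$

and (2.9) follows. $\square$

## 3. A Restarted Partitioned PSB Method

By Theorem 2.1, a large multiple of the identity is a safe initial matrix near the solution. We therefore replace the projected direction of [1] by restarts from $\sigma I$, and let the method find a suitable $\sigma$.

**Algorithm 3.1. Restarted Partitioned PSB Method**

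**Step 0.** Choose $x_0$ and symmetric matrices $B_0^{(i)}$. Set $\sigma:=1$ and $k:=l:=0$.

**Step 1.** Stop if $g(x_k)=0$. Go to Step 4 unless

$$B_k\succeq\sigma^{-1}D\quad\text{and}\quad\|B_k^{(i)}\|\le4\sigma\ \text{ for all }i. \tag{3.1}$$

**Step 2.** Solve $B_ks_k=-g(x_k)$. Go to Step 4 unless $x_k$ and $s_k$ satisfy (2.8).

**Step 3.** Set $x_{k+1}:=x_k+s_k$ and compute $B_{k+1}^{(i)}$ by (2.2). Set $k:=k+1$ and go to Step 1.

**Step 4.** If $l=k$ or $\|g(x_l)\|_{D^{-1}}\le\sigma^{-2}$, set $\sigma:=2\sigma$. In either case, set $B_k^{(i)}:=\sigma I$ for all $i$, set $l:=k$, and go to Step 1.

**Remark.** The method uses none of $\mu$, $M$, $L$, and it evaluates the element gradients only at the iterates. Every linear system that it solves is positive definite. This avoids, for all patterns, the singular matrices discussed in the final remarks of [1].

Below, $B_k$ denotes the matrix with which step $k$ is accepted. We assume that the method does not stop, since otherwise it has found $x^*$. Put

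$$\bar\sigma=2\max\Big\{M,\ \frac2\mu,\ \frac{256L}{\mu^3}\Big\},\qquad k_0=\Big\lceil\frac{16\bar\sigma}\mu\ln\max\{1,\,M\bar\sigma^2\Delta(x_0)\}\Big\rceil .$$

Note that $\bar\sigma>2$, because $\mu\le M$.

**Lemma 3.1.** *Let Assumption 2.1 hold. Then Algorithm 3.1 is well defined, $\sigma\le\bar\sigma$ throughout, and*

$$\Delta(x_{k+1})\le\Big(1-\frac\mu{16\bar\sigma}\Big)\Delta(x_k)\qquad(k\ge0). \tag{3.2}$$

*Step 4 is executed at most $1+\log_2\bar\sigma$ times with $k\ge k_0$.*

*Proof.* Suppose that $\sigma\ge\bar\sigma/2$. Then $\sigma>1$, so the matrices at iteration $l$ were set to $\sigma I$. These matrices satisfy (3.1), and their step satisfies (2.8) by Lemma 2.3(a). Hence Step 4 is not reached with $l=k$.

If moreover $\|g(x_l)\|_{D^{-1}}\le\sigma^{-2}$, then (2.7) gives

$$L\Delta(x_l)\le\frac L{\mu\sigma^2}\le\frac{\mu^2}{256\sigma}.$$

Theorem 2.1 applies with starting point $x_l$ and $\Lambda=4\sigma$. Since $\mu/2\ge1/\sigma$, all later steps satisfy (3.1) and (2.8).

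Thus $\sigma$ is doubled only when $\sigma<\bar\sigma/2$, and so $\sigma\le\bar\sigma$. At a fixed $k$, every execution of Step 4 after the first doubles $\sigma$, so a step is eventually accepted. Lemma 2.3(b) with $\Lambda=4\bar\sigma$ gives (3.2).

By (3.2) and (2.7),

$$\Delta(x_k)\le\frac1{M\bar\sigma^2},\qquad\|g(x_k)\|_{D^{-1}}\le\bar\sigma^{-2}\qquad(k\ge k_0). \tag{3.3}$$

Every execution of Step 4 with $l\ge k_0$ therefore doubles $\sigma$. At most one execution has $l<k_0\le k$, and the last claim follows. $\square$

The following theorem is the main result.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by Algorithm 3.1. Put $J=2+\log_2\bar\sigma$, $C=45J\bar\sigma^3$ and $a=a(4\bar\sigma^2,r)$. Then for every $t\ge1$,*

$$\|x_{k_0+t}-x^*\|_D\le\Big(C\min\Big\{\frac{\hat n}t,\ \sqrt{\bar n}\,\rho_t^{\,a}\Big\}\Big)^t. \tag{3.4}$$

*After finitely many iterations the method coincides with the full step method. The convergence is Q-superlinear, and in fact*

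$$\sum_{k\ge0}\frac{\|x_{k+1}-x^*\|_D}{\|x_k-x^*\|_D}<\infty. \tag{3.5}$$

*Proof.* By Lemma 3.1, the steps with $k\ge k_0$ form at most $J$ consecutive runs of the full step method, the last of which is infinite. At the start of each run, (3.1) gives

$$\|B_k^{(i)}-G_i(x^*)\|\le4\bar\sigma+M\le\tfrac92\bar\sigma .$$

By Lemma 2.3(b), (3.2) and (3.3),

$$\sum_{k\ge k_0}\|A_k^{(i)}-G_i(x^*)\|\le\frac{16L}{\mu M\bar\sigma}\le\frac\mu{32}\le\frac{\bar\sigma}{64}.$$

Apply Lemma 2.1 to each run. For a finite run, take as its last vector the first step of the next run, which is allowed because the vectors in that lemma are arbitrary. Adding over the runs gives, for each $i$,

$$\sum_{k\ge k_0}\frac{\|v_k^{(i)}\|^2}{\|s_k^{(i)}\|^2}\le25J\bar\sigma^2n_i,\qquad\sum_{k\ge k_0}\frac{|s_{k+1}^{(i)T}v_k^{(i)}|}{\|s_k^{(i)}\|\|s_{k+1}^{(i)}\|}\le10J\bar\sigma n_i. \tag{3.6}$$

By (2.3), the identity $B_{k+1}s_{k+1}=-\sum_iU_i^Tv_k^{(i)}$ holds whether or not a restart occurs at iteration $k+1$. Lemma 2.2 therefore applies from $k_0$ onward, with $\nu=1/\bar\sigma$, $\Lambda=4\bar\sigma$ and $\psi=5\bar\sigma\sqrt{J\bar n}$. It gives

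$$\|s_{k_0+t}\|_D\le\big(45\bar\sigma^2\sqrt{J\bar n}\,\rho_t^{\,a}\big)^t\|s_{k_0}\|_D. \tag{3.7}$$

The same identity gives

$$\bar\sigma^{-1}\|s_{k+1}\|_D^2\le\sum_i|s_{k+1}^{(i)T}v_k^{(i)}| .$$

Divide by $\|s_k\|_D\|s_{k+1}\|_D$, and use $\|s^{(i)}\|\le\|s\|_D$ together with (3.6). The quotients $q_k=\|s_{k+1}\|_D/\|s_k\|_D$ then satisfy

$$\sum_{k\ge k_0}q_k\le10J\bar\sigma^2\hat n .$$

By the inequality of arithmetic and geometric means,

$$\|s_{k_0+t}\|_D\le\big(10J\bar\sigma^2\hat n/t\big)^t\|s_{k_0}\|_D. \tag{3.8}$$

Now $\|s_{k_0}\|_D\le1/\bar\sigma$ by (3.1) and (3.3). By (2.7), $\|x_k-x^*\|_D\le(4\bar\sigma/\mu)\|s_k\|_D\le\bar\sigma^2\|s_k\|_D$. Hence (3.7) and (3.8) imply (3.4).

Finally, $q_k\to0$ and $x^*-x_k=\sum_{j\ge k}s_j$, so $\|x_k-x^*\|_D/\|s_k\|_D\to1$. Thus (3.5) follows from the summability of $q_k$. $\square$

## 4. Lower Bounds and Examples

We first show that $\rho_k$ reflects the difficulty of the problem itself. Fix $0<\delta\le1/32$. For a pattern $\mathcal S$, let $\mathcal Q(\mathcal S)$ be the class of quadratic problems with this pattern, with blocks of any dimension, and with given symmetric matrices $B_0^{(i)}$ such that

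$$\tfrac14I\preceq G_i\preceq2I,\qquad\|B_0^{(i)}-G_i\|_F\le\delta .$$

A *deterministic first-order method* knows the pattern, the block dimensions and the $B_0^{(i)}$. It starts at $x_0=0$ and computes $x_{t+1}$ from the values and gradients of all elements at $x_0,\dots,x_t$.

**Theorem 4.1.** *Let $\mathcal S$ be any pattern and $k\ge1$.*

*(a) On every problem in $\mathcal Q(\mathcal S)$, the full step PSB method satisfies*

$$\|x_k-x^*\|_D\le400\,(72\,\delta\rho_k^{\,a})^k\|x_0-x^*\|_D,\qquad a=\frac1{2+80\ln(4r)}.$$

*(b) For every deterministic first-order method there is a problem in $\mathcal Q(\mathcal S)$, with $x^*\ne x_0$, on which*

$$\|x_k-x^*\|_D\ge\tfrac12(\delta\rho_k)^k\|x_0-x^*\|_D .$$

*Proof.* Part (a) is Theorem 2.1 with $\mu=1/4$, $M=2$, $L=0$ and $\Lambda=5$.

For (b), let $Z_t=\operatorname{diag}_i(z_{t,i})$ attain the maximum in (1.3). The product in (1.3) is a nonnegative matrix, so it attains its norm at a nonnegative unit vector $c\in\mathbb R^m$. Give every block the dimension $q=(k+1)(b+1)$. For orthonormal $u_0,\dots,u_k\in\mathbb R^q$, put $y_i=r^{-1/2}\sum_{j\in S_i}x_{[j]}$ and

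$$f_i=\frac12\|x^{(i)}\|^2-\frac14\|y_i\|^2-\frac\delta2\sum_{t=1}^kz_{t,i}\,(u_{t-1}^Ty_i)(u_t^Ty_i)-c_i\,u_0^Ty_i .$$

Let $B_0^{(i)}$ be the Hessian of the first two terms, which does not depend on the $u_t$. The map $x^{(i)}\mapsto y_i$ has norm at most one, and $\sum_tz_{t,i}^2\le1$. Hence $\frac12I\preceq B_0^{(i)}\preceq I$ and $\|B_0^{(i)}-G_i\|_F\le\delta$, so the problem lies in $\mathcal Q(\mathcal S)$.

We choose the $u_t$ while the method runs. Once $x_t$ is known, take $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to all blocks of $x_0,\dots,x_t$. These are fewer than $q$ conditions. The blocks of $x_t$ are then orthogonal to $u_t,\dots,u_k$. Thus the values and gradients at $x_t$ involve only $u_0,\dots,u_t$, and the construction is consistent.

Define $\xi_t\in\mathbb R^b$ by $(\xi_t)_j=\sqrt{d_j}\,u_t^Tx^*_{[j]}$, and put $w_t=H\xi_t$. With the convention $Z_{k+1}w_{k+1}=0$, the equation $g(x^*)=0$ gives

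$$\big(I-\tfrac12H^TH\big)\xi_0=H^T\big(c+\tfrac\delta2Z_1w_1\big),$$

$$\big(I-\tfrac12H^TH\big)\xi_t=\tfrac\delta2H^T(Z_tw_{t-1}+Z_{t+1}w_{t+1})\qquad(1\le t\le k).$$

By (1.2), it follows that

$$w_0=2Rc+\delta RZ_1w_1,\qquad w_t=\delta R(Z_tw_{t-1}+Z_{t+1}w_{t+1}).$$

The linear map of $(w_0,\dots,w_k)$ on the right is nonnegative and has norm at most $2\delta<1$. Hence all $w_t$ are nonnegative, and entrywise

$$w_k\ge2\delta^kRZ_kR\cdots RZ_1Rc .$$

The blocks of $x_k$ are orthogonal to $u_k$, so

$$\|x_k-x^*\|_D\ge\|\xi_k\|\ge\|w_k\|\ge2(\delta\rho_k)^k .$$

On the other hand, $g(0)\ne0$ and $\|x^*\|_D\le4\|g(0)\|_{D^{-1}}=4\|H^Tc\|\le4$. This proves (b). $\square$

Call a method *uniformly superlinear* on a family of patterns if the supremum of $(\|x_k-x^*\|_D/\|x_0-x^*\|_D)^{1/k}$ over all the classes $\mathcal Q(\mathcal S)$ of the family tends to zero. Theorem 4.1 gives at once the following criterion.

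**Corollary 4.1.** *For any family of patterns with bounded $r$, the following are equivalent:*

*(i) the full step PSB method is uniformly superlinear;*

*(ii) some deterministic first-order method is uniformly superlinear;*

*(iii) $\sup_{\mathcal S}\rho_k(\mathcal S)\to0$ as $k\to\infty$.*

We next estimate $\rho_k$. The *graph* of a pattern has the blocks as vertices, with two blocks adjacent when some $S_i$ contains both. The first case covers banded problems and problems on grids.

**Proposition 4.1.** *Every pattern satisfies $\rho_k\le\min\{1,\sqrt{m/k}\}$. If its graph is connected and all $d_j\le d$, then also*

$$\rho_k\ge(2rd)^{-5/2}\min\{1,\sqrt{m/k}\}.$$

*Proof.* The upper bound follows from $\|R\|\le1$, $\|Z_t\|\le1$ and $\sum_t\|Z_t\|^2\le m$.

For the lower bound, join two elements when they share a block. This gives a connected graph on the elements with degrees at most $rd$. Walking repeatedly around a spanning tree, or staying in place if $m=1$, gives a sequence $i_1,\dots,i_k$ in which consecutive elements overlap. No element occurs more than $w=rd\lceil k/m\rceil$ times.

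Let $Z_t$ have the single nonzero entry $w^{-1/2}$, in position $i_t$. These matrices are admissible. Since $R_{ii'}\ge1/(2rd)$ whenever $S_i$ meets $S_{i'}$, we obtain $\rho_k^k\ge w^{-k/2}(2rd)^{-k-1}$. The claim follows because $w\le2rd\max\{1,k/m\}$. $\square$

**Remark.** For the full step method, this obstruction occurs already with scalar variables. Take $S_i=\{i,i+1\}$, $B_0^{(i)}=I$, $x_0=0$ and

$$f(x)=\tfrac12x^TGx-x_{[1]},\qquad G_i=\begin{pmatrix}1&-\delta/2\\-\delta/2&1\end{pmatrix}.$$

By induction, $x_k$ is supported on the first $k$ variables, and each $B_k^{(i)}-I$ involves only the first $k+1$ variables. The Neumann series of $D^{-1/2}GD^{-1/2}$ gives $\sqrt{d_{k+1}}\,x^*_{[k+1]}\ge(\delta/4)^k$ and $\|x^*\|_D\le2$. The relative error is therefore at least $\frac12(\delta/4)^k$ for all $k<n$.

The remaining two estimates use an elementary perturbation bound.

**Lemma 4.1.** *Let $T_t=T_t'+T_t''$ for $1\le t\le k$, and let $\Gamma\ge1$ and $\theta>0$. If every product $T'_{l+j}\cdots T'_{l+1}$ has norm at most $\Gamma\theta^j$, then*

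$$\|T_k\cdots T_1\|\le\Gamma\prod_{t=1}^k\big(\theta+\Gamma\|T_t''\|\big).$$

*Proof.* Expand the product. A term with $j$ factors of the form $T_t''$ contains $j+1$ strings of factors $T_t'$, possibly empty, of total length $k-j$. These strings contribute at most $\Gamma^{j+1}\theta^{k-j}$. $\square$

Let $N=H^TH-I/r$, the off-diagonal part of $H^TH$. Let $\omega_1\ge\omega_2\ge\cdots$ be its singular values, continued by zeros.

**Proposition 4.2.** *If $k^{-1/2}\le\varepsilon\le1$ and $\sum_{j\le k}\omega_j^2\le k\varepsilon^2$, then*

$$\rho_k\le\frac6{\sqrt{1+\ln(1/\varepsilon)}}. \tag{4.1}$$

*For the pattern consisting of all pairs of blocks, $\rho_k\le9(1+\ln k)^{-1/2}$ for all $k$, and $\rho_k\ge\frac1{62}(1+\ln k)^{-1/2}$ for $2\le k\le b$.*

*Proof.* Let $K=(2I-H^TH)^{-1}$ and $T_t=KH^TZ_tH$. The product in (1.3) equals $HT_k\cdots T_1KH^T$, and $\|K\|\le1$. Write $H^TZ_tH=Y_t+N_t$, where $Y_t$ is the diagonal part. With $\gamma=(2-1/r)^{-1}\le1$ we have $K=\gamma I+\gamma KN$, and hence

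$$T_t=\gamma Y_t+\gamma N_t+\gamma KNH^TZ_tH .$$

Put $\beta_t=\|NH^TZ_t\|\le1$. Entrywise, $0\le N_t\le N$ and $N_t\le H^TZ_tH$. Therefore $\|N_t\|^2=\|N_t^2\|\le\beta_t$, and

$$\|T_t-\gamma Y_t\|\le2\sqrt{\beta_t}.$$

Choose unit vectors $h_t$ with $\beta_t=\|NH^TZ_th_t\|$, and let $X=\sum_tH^TZ_th_th_t^TZ_tH$. Then $0\preceq X\preceq I$ and $X$ has rank at most $k$. It follows that

$$\sum_t\beta_t^2=\operatorname{tr}(N^2X)\le\sum_{j\le k}\omega_j^2\le k\varepsilon^2 .$$

In particular, the mean of the numbers $\sqrt{\beta_t}$ is at most $\sqrt\varepsilon$.

By Jensen's inequality, $\sum_tY_t^2\preceq I$. A product of $j$ of the diagonal matrices $Y_t$ with distinct indices thus has norm at most $j^{-j/2}\le\theta^je^{1/(4\theta^2)}$, for every $\theta>0$. Take $\theta^{-2}=1+\ln(1/\varepsilon)$ and $\Gamma=e^{1/(4\theta^2)}$. Then

$$\Gamma\sqrt\varepsilon=e^{1/2}e^{-1/(4\theta^2)}\le\sqrt2\,\theta,\qquad\Gamma^{1/k}\le e^{1/4}.$$

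Lemma 4.1 and the inequality of means give $\rho_k\le\Gamma^{1/k}(\theta+2\Gamma\sqrt\varepsilon)\le6\theta$, which is (4.1).

For the pattern of all pairs, $\sum_j\omega_j^2=b/(4(b-1))\le1$. So $\varepsilon=k^{-1/2}$ is allowed, and the upper bound follows.

For the lower bound, choose $k$ disjoint groups of $\lfloor b/k\rfloor$ blocks each. Let $\chi_p\in\mathbb R^m$ be the indicator vector of the elements that meet group $p$. These vectors all have the same norm. Since $R\ge P/2$, the entries of $R\chi_p$ are at least $1/4$ on the support of $\chi_p$ and at least $1/(4k)$ everywhere.

Put $w=\lceil\ln k\rceil$ and $Z_t=(2w)^{-1/2}\operatorname{diag}(\chi_{\lceil t/w\rceil})$. An element meets at most two groups, so these matrices are admissible. The group changes at most $k/w$ times. Applying the product in (1.3) to $\chi_1$ gives

$$\rho_k^k\ge(2w)^{-k/2}\,4^{-k-1}\,k^{-k/w}\ge\big(16e\sqrt{2w}\big)^{-k},$$

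and the lower bound follows. $\square$

For pair elements that form a simple graph, $\sum_j\omega_j^2=\frac12\sum_{\{j,l\}}(d_jd_l)^{-1}$, where the sum runs over the edges. This equals $1/2$ for every complete bipartite graph, and it is at most $1/(4\alpha)$ when all degrees are at least $\alpha b$. On these patterns, Theorem 3.1 gives the global bound

$$\|x_{k_0+t}-x^*\|_D\le\big(C'(1+\ln t)^{-a/2}\big)^t,$$

where $C'$ depends only on $\mu$, $M$, $L$, $\bar n$ and, in the second case, $\alpha$.

The last case includes arrowhead patterns.

**Proposition 4.3.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Then $\rho_k\to0$ uniformly over the patterns whose graph lies in $\mathcal G$ if and only if $\mathcal G$ omits some path.*

*Proof.* If $\mathcal G$ contains all paths, apply Proposition 4.1 to the patterns $S_i=\{i,i+1\}$ with $m\ge k$.

For the converse we use tree-depth [19]. The empty graph has tree-depth $0$. A graph has tree-depth at most $h$ if each component has a vertex whose removal from that component leaves tree-depth at most $h-1$. A depth-first search shows that a graph with no path on $h+1$ vertices has tree-depth at most $h$.

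For a set $V$ of blocks, let $H_V$ consist of the corresponding columns of $H$, and put

$$R_V=H_V(2I-H_V^TH_V)^{-1}H_V^T,\qquad R_\emptyset=0 .$$

Then $0\preceq R_V\preceq I$. We claim that there are numbers $\Gamma_h(\theta)\ge1$, depending only on $h$ and $\theta>0$, such that

$$\|Z_kR_V\cdots Z_1R_V\|\le\Gamma_h(\theta)\,\theta^k \tag{4.2}$$

for all $k$ and all admissible $Z_t$, whenever $V$ induces a graph of tree-depth at most $h$. For $h=0$ take $\Gamma_0=1$.

Let $h\ge1$. No element meets two components of $V$, so the product in (4.2) is a direct sum over the components. We may therefore assume that $V$ is connected. Remove a vertex so that the remaining set $V'$ has tree-depth at most $h-1$. By the Schur complement formula, $R_V=R_{V'}+\phi\phi^T$ for a vector $\phi$, and $\|\phi\|\le1$ because $R_V\preceq I$. Hence $\sum_t\|Z_t\phi\|^2\le1$.

Apply Lemma 4.1 with $T_t'=Z_tR_{V'}$, the rate $\theta/2$ and $\Gamma=\Gamma_{h-1}(\theta/2)$. Since $\frac12+x\le e^{x^2}$, the left side of (4.2) is at most

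$$\Gamma\theta^k\prod_t\Big(\frac12+\frac{\Gamma\|Z_t\phi\|}\theta\Big)\le\Gamma e^{\Gamma^2/\theta^2}\theta^k .$$

This proves (4.2). Taking all blocks for $V$ gives $\rho_k\le\Gamma_h(\theta)^{1/k}\theta$. Since $\theta$ is arbitrary, the proof is complete. $\square$

## 5. Final Remarks

Under the hypotheses of Cao and Yao, the restarted partitioned PSB method has an explicit global superlinear rate on every pattern. The sequence $\rho_k$ in this rate also limits all deterministic first-order methods on the classes $\mathcal Q(\mathcal S)$. For bounded $r$, it decides on which families of patterns superlinear convergence can be uniform over these classes.

The results have three limitations. First, Theorem 3.1 concerns Algorithm 3.1, and we prove no explicit rate for the projected method of [1]. Second, the upper and lower bounds differ by the power $a$, and we do not know whether $a=1$ is attainable. Third, Theorem 4.1(b) uses blocks of large dimension. Some such condition is needed in a bound for all first-order methods, since small element Hessians can be recovered by finite differences. For scalar variables our upper bounds still hold, but the exact worst-case rate of the partitioned PSB method on a general pattern remains open.
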